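\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\title{The price of robustness to the block size\\ for heavy-tailed block maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimates obtained from block maxima are often plotted against the block size, which is then chosen with the plot in view. The hybrid-Hill estimator of Neves and Xu was designed to be insensitive to this choice. This paper determines how insensitive any estimator of a positive extreme value index can be. We take $n$ i.i.d.\ Fr\'echet observations and all block sizes $m\le b$, where $b\to\infty$ and $b\le n^{1-\eta}$ for some $\eta>0$. The estimate at $m$ may use only the disjoint block maxima of that size. With $k=n/b$, each single block size permits an error of order $k^{-1/2}$. We prove that the minimax order of the largest error over the block sizes is $(\log b)^{1/4}k^{-1/2}$. For estimators that ignore the time order of the block maxima, it is $(\log b)^{1/2}(\log\log b)^{-3/2}k^{-1/2}$. Time order therefore improves the rate, although it carries no information at any single block size. No choice of threshold and no bias correction based on the order statistics makes the hybrid-Hill estimator optimal in this sense. Applied to moving maxima of the block maxima, with an explicit normalisation, it attains the optimal rate.
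\end{abstract}

\section{Introduction}

Each of the two main approaches to extreme value statistics has a tuning parameter: a threshold in the peaks-over-threshold approach and a block size in the block maxima (BM) method. B\"ucher and Zhou (2021) compare the two. The standard theory for disjoint BM fixes the sequence of block sizes in advance (Ferreira and de Haan, 2015; Dombry and Ferreira, 2019). In practice the block size is often selected from the data, by goodness-of-fit tests or stability plots; see Belzile and Davison (2026). For sliding blocks, which need the raw series, Zou, Volgushev and B\"ucher (2021) prove central limit theorems for the empirical distribution function that hold uniformly in the block size, with no loss of rate.

Neves and Xu (2025) propose to make the choice immaterial for disjoint blocks. Their hybrid-Hill (H2) estimator applies the statistic of Hill (1975) to the $k_0$ largest of $k$ block maxima, and they argue that it is robust to changes of block size. Their limit theorem treats one block size at a time, under conditions that force $k_0=o(k^{1/3})$. We ask how far this robustness can be taken. What accuracy can be guaranteed at all block sizes simultaneously, by H2 or by anything else?

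Let $X_1,\dots,X_n$ be i.i.d.\ with distribution function $F$ and extreme value index $\gamma>0$. The BM of size $m$ are
\[
M_i^{(m)}=\max_{(i-1)m<t\le im}X_t,\qquad i=1,\dots,k_m:=\lfloor n/m\rfloor .
\]
Let $b$ be the largest block size considered and put $k:=n/b$. A \emph{BM estimator} is a family $T=(T_m)_{m\le b}$ in which $T_m$ is a measurable function of $(M^{(m)}_1,\dots,M^{(m)}_{k_m})$. The function may depend on $n$, $b$ and $m$ in any way. We write $\cT$ for the class of all BM estimators, and $\cT_j$ for those that use only the $j$ largest order statistics of the BM (all of them if $j\ge k_m$). Thus H2 belongs to $\cT_{k_0+1}$. The class $\cT_n$ consists of the \emph{symmetric} estimators, which ignore the time order. It contains the maximum likelihood, probability weighted moment and reduced-bias H2 estimators.

We measure the error of $T$ by
\begin{equation}\label{eq:loss}
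\|T-\gamma\|:=\max_{m\le b}|T_m-\gamma| .
\end{equation}
This is the half-width of the narrowest band around $\gamma$ that contains the whole plot. It is also the error after the least favourable data-driven choice of $m$, the viewpoint taken for variable selection by Berk et al.\ (2013). For Fr\'echet data and $b$ as in Condition R below, we show that the minimax order of \eqref{eq:loss} is
\begin{equation}\label{eq:rates}
\frac{(\log b)^{1/4}}{\sqrt k}\quad\text{in }\cT,
\qquad\qquad
\frac{(\log b)^{1/2}}{(\log\log b)^{3/2}\sqrt k}\quad\text{in }\cT_n .
\end{equation}
At each $m$ the BM are i.i.d., so their order statistics are sufficient. Reducing to them nevertheless worsens the rate for \eqref{eq:loss}. The reason is that two large observations lying close together yield one large BM for some block sizes and two for others. An estimator that sees the time order can discount large BM in nearby blocks, and so smooth out the difference.

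The classical lower bounds for $\gamma$ (Hall and Welsh, 1984; Drees, 1998) come from departures of the tail from its limiting form. Those in \eqref{eq:rates} hold when the limiting model is exact. We know of no published minimax bound for the loss \eqref{eq:loss}.

\subsection{Structure of the paper}

The range of block sizes satisfies the following condition throughout. All limits are taken as $n\to\infty$.

\medskip
\emph{Condition R.} The integer $b=b(n)$ tends to infinity, and $k=n/b\ge n^{\eta}$ for some fixed $\eta\in(0,1)$.

\medskip
The upper bounds are not confined to Fr\'echet data. Let $V:=(1/(-\log F))^{\leftarrow}$. We use the second order Condition A2 of Neves and Xu (2025).

\medskip
\emph{Condition A.} There are $\rho\le0$ and a function $A(t)\to0$ of ultimately constant sign, with $|A|$ regularly varying of index $\rho$, such that for all $x>0$,
\[
\lim_{t\to\infty}\frac{\log V(tx)-\log V(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho}.
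\]
The right side is $\log x$ if $\rho=0$. The Fr\'echet case $V(t)=\sigma t^\gamma$ is included by convention, with $A\equiv0$ and $\rho=-1$.

\medskip
By Theorem B.2.18 of de Haan and Ferreira (2006), for every $\varepsilon>0$, all large $t$ and all $x\ge1$,
\begin{equation}\label{eq:unif}
\Bigl|\log V(tx)-\log V(t)-\gamma\log x-A(t)\frac{x^\rho-1}{\rho}\Bigr|\le\varepsilon|A(t)|\max(1,x^{\rho+\varepsilon}).
\end{equation}

\textbf{Section \ref{sec:cursory}} gives a symmetric estimator that attains the second rate in \eqref{eq:rates}. \textbf{Section \ref{sec:H2}} applies H2 to moving maxima of the BM, attains the first rate, and proves asymptotic normality after any choice of block size. \textbf{Section \ref{sec:lower}} contains the lower bounds, which are the main contribution. \textbf{Section \ref{sec:optimal}} collects the minimax rates and the limits they place on the top fraction $k_0/k$. Three lemmas are proved in \textbf{Section \ref{sec:proofs}}.

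\subsection{Notation}

We write $P_{\gamma,\sigma}$ for the law of the sample when $F(x)=\exp\{-(x/\sigma)^{-1/\gamma}\}$. The letter $K$ denotes absolute constants that may change from line to line. Inequalities are meant for all large $n$. For a sequence of integers $j=j(n)$ with $j\log b/k\to\infty$, put
\begin{equation}\label{eq:L}
L:=\log\frac{(j\wedge k)\log b}{k}.
\end{equation}
Then $L\to\infty$ and $L\le\log\log b$, with equality when $j\ge k$.

We represent $X_t=V(1/S_t)$ with $S_1,\dots,S_n$ i.i.d.\ standard exponential. Let $\ell\ge1$ be an integer such that $r:=\ell+b=o(n)$, and set
\[
\nu_m:=\lceil\ell/m\rceil,\qquad \ell_m:=m\nu_m<r,\qquad n_m:=k_m-\nu_m+1,\qquad \omega:=b\sqrt{\frac{\log b}{nr}} .
\]
For $i\le n_m$, the $i$th \emph{window} is the union of blocks $i,\dots,i+\nu_m-1$. The maxima over the windows are moving maxima of the BM. We denote them in decreasing order by $W^{(m)}_{(1)}\ge W^{(m)}_{(2)}\ge\cdots$. If $\ell=1$, they are the BM themselves.

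Let $\nu_mC_m(s)$ be the number of windows containing some $t$ with $S_t\le s$. Put
\[
z_m(s):=EC_m(s)=\frac{n_m}{\nu_m}\bigl(1-e^{-\ell_ms}\bigr),\qquad \bar C_m:=C_m-z_m .
\]
We have $z_m'(s)=mn_me^{-\ell_ms}$ and $n-r\le mn_m\le n$. Hence $n/10\le z_m'\le n$ on $[0,2/r]$. The empirical counterpart of $V(1/s)$ is
\[
\widehat V_m(s):=W^{(m)}_{(\lfloor\nu_mz_m(s)\rfloor+1)}=V\bigl(1/\hat s_m(s)\bigr),\qquad
\hat s_m(s):=\inf\{u:C_m(u)>z_m(s)\}.
\]

\subsection{Scope}

The results concern i.i.d.\ data and determine rates, not constants. The lower bounds apply to every larger model containing the i.i.d.\ Fr\'echet laws, including dependent and non-stationary models. They concern the worst choice of block size, and do not say that a particular selection rule suffers the full loss.

\section{A cursory estimator with many levels}\label{sec:cursory}

The cursory estimator of Neves and Xu compares two order statistics whose ranks differ by a factor of two. We use a growing number of such levels and combine them by least squares, in the spirit of Drees (1995) and Kratz and Resnick (1996). Take $\ell=1$, $J:=\lfloor L/\log2\rfloor$, and
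\[
\tilde\gamma_m:=\sum_{i=1}^J\alpha_i\log\widehat V_m(s_i),\qquad
s_i:=\frac{2^{i-1}}{b\log b},\qquad \alpha_i:=\frac{6(J+1-2i)}{J(J^2-1)\log2}.
\]
The weights satisfy $\sum\alpha_i=0$, $\sum\alpha_i\log(1/s_i)=1$ and $|\alpha_i|\le KJ^{-2}$. Since $z_m(s_J)\le ns_J\le(j\wedge k)/2$, the estimator belongs to $\cT_j$.

\begin{thm}\label{thm:cursory}
Assume Conditions R and A with $\rho<0$, and let $j\log b/k\to\infty$. Then
\[
\|\tilde\gamma-\gamma\|=O_p\Bigl(\sqrt{\frac{\log b}{kL^3}}+\Bigl|A\Bigl(\frac{n}{j\wedge k}\Bigr)\Bigr|\Bigr).
\]
\end{thm}

The proof uses two distribution-free lemmas, stated for general $\ell$. The first is a representation of the type due to Bahadur (1966). Put $s_-:=(\log n)^2/n$.

\begin{lem}\label{lem:linear}
With probability tending to one, for all $m\le b$ and all $s\in[s_-,1/r]$,
\[
\Bigl|\frac{\hat s_m(s)}s-1\Bigr|\le K\Bigl(\frac{\log n}{ns}\Bigr)^{1/2},\qquad
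\Bigl|\log\frac{s}{\hat s_m(s)}-\frac{\bar C_m(s)}{sz_m'(s)}\Bigr|\le K\Bigl(\frac{\log n}{ns}\Bigr)^{3/4}.
\]
Moreover, for $0\le u\le v$,
\begin{equation}\label{eq:mod}
E\sup_{u\le s\le v}|\bar C_1(s)-\bar C_1(u)|\le4\sqrt{n(v-u)} .
\end{equation}
\end{lem}

The second lemma measures the effect of changing the block size. Let $C_0(s):=\#\{t:S_t\le s\}$ and $\bar C_0:=C_0-EC_0$.

\begin{lem}\label{lem:jitter}
Let $s_1,\dots,s_J$ be any positive levels with $s_{i+1}\ge2s_i$ and $s_J\le1/r$. For any constants $|a_{mi}|\le1$ and $0\le u_{mi}\le s_i$,
\[
E\max_{m\le b}\Bigl|\sum_{i=1}^Ja_{mi}\frac{\bar C_m(u_{mi})-\bar C_1(u_{mi})}{ns_i}\Bigr|\le K\Bigl(\sqrt J\,\omega+\frac{(\log n)^2}{ns_1}\Bigr).
\]
Also, $E|\bar C_1(s)-\bar C_0(s)|\le Ks\sqrt{nr}$ for $s\le1/r$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:cursory}]
We have $ns_1=k/\log b$ and $s_J\le1/(2b)\le1/r$, so both lemmas apply. With probability tending to one, every $1/\hat s_m(s_i)$ exceeds $t:=n/(j\wedge k)$, and $t\ge b\to\infty$. Since $\rho<0$, \eqref{eq:unif} gives $\log V(tx)=\log V(t)+\gamma\log x+O(|A(t)|)$ uniformly in $x\ge1$. By Lemma \ref{lem:linear}, uniformly in $m$,
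\[
\tilde\gamma_m-\gamma=\gamma\sum_i\alpha_i\frac{\bar C_1(s_i)}{s_iz_m'(s_i)}
+\gamma\sum_i\alpha_i\frac{\bar C_m(s_i)-\bar C_1(s_i)}{s_iz_m'(s_i)}+o_p(k^{-1/2})+O_p(|A(t)|).
\]
By \eqref{eq:mod}, the expected maximum modulus of the first sum is at most
\[
KJ^{-2}\sum_i(ns_i)^{-1/2}\le KJ^{-2}\sqrt{(\log b)/k}.
\]
By Lemma \ref{lem:jitter}, that of the second is at most $KJ^{-3/2}\omega+o(k^{-1/2})$. Finally, $\omega^2\le(\log b)/k$, $J\asymp L$ and $L^3=o(\log b)$.
\end{proof}

\section{Hybrid-Hill estimator based on moving maxima of the BM}\label{sec:H2}

For an integer $k_0$ put $p_m:=\nu_mk_0/n_m$, and define
\begin{equation}\label{eq:H2}
\hat\gamma_m:=\frac1{\mu(p_m)}\,\frac1{\nu_mk_0}\sum_{i=1}^{\nu_mk_0}\log\frac{W^{(m)}_{(i)}}{W^{(m)}_{(\nu_mk_0+1)}},
\qquad
\mu(p):=\frac1p\int_0^p\log\frac{\log(1-p)}{\log(1-y)}\,dy .
\end{equation}
The constant $\mu(p)$ is the Hill functional of the top fraction $p$ of the unit Fr\'echet law. It satisfies $1\le\mu(p)\le1+Kp$ for $p\le1/2$. When $\ell=1$, $\mu(p_m)\hat\gamma_m$ is exactly the H2 estimator. For larger $\ell$ we borrow the idea of sliding blocks (Robert, Segers and Ferro, 2009; B\"ucher and Segers, 2018). Our windows slide over the disjoint BM, so $\hat\gamma\in\cT$.

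\begin{thm}\label{thm:H2}
Assume Conditions R and A, $k_0/(\log n)^6\to\infty$ and $rk_0\le n/4$.
\begin{itemize}
\item[(i)] $\|\hat\gamma-\gamma\|=O_p\bigl(k_0^{-1/2}+\omega+|A(n/k_0)|\bigr)$.
\item[(ii)] Suppose also that $rk_0/n\to0$, $k_0\omega^2\to0$ and $\sqrt{k_0}A(n/k_0)\to\lambda\in\mathbb R$. Then for every data-dependent $\hat m\le b$,
\[
\sqrt{k_0}\,(\hat\gamma_{\hat m}-\gamma)\xrightarrow{d}N\Bigl(\frac\lambda{1-\rho},\gamma^2\Bigr).
\]
\end{itemize}
\end{thm}

\begin{rem}
For $\ell=1$, the first two conditions in (ii) hold if $k_0=o(k/\log b)$. For $\ell=\lceil b\sqrt{\log b}\,\rceil$, they hold if $k_0=o(k/\sqrt{\log b})$. If $\ell=1$ and $k_0=o(k^{2/3})$, then $\sqrt{k_0}\,(\mu(p_m)-1)\to0$ uniformly, and (ii) applies to H2 without the normalisation.
\end{rem}

\begin{proof}
All remainders below are uniform in $m\le b$. Let $s_*:=k_0/n$ and define $u_m$ by $z_m(u_m)=k_0$. The formula for $z_m'$ gives $s_*\le u_m\le2s_*\le1/r$. Under (ii), $u_m\sim s_*$ and $z_m'\sim n$ on $[0,2s_*]$. Put $t_m:=1/\hat s_m(u_m)$ and $x_m(s):=\hat s_m(u_m)/\hat s_m(s)$. Then
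\[
\mu(p_m)\hat\gamma_m=\frac1{k_0}\int_0^{u_m}\log\frac{V(t_mx_m(s))}{V(t_m)}\,dz_m(s),\qquad
\mu(p_m)=\frac1{k_0}\int_0^{u_m}\log\frac{u_m}s\,dz_m(s).
\]
By Lemma \ref{lem:linear}, $t_mu_m=1+o_p(1)$, and $x_m(s)=(1+o_p(1))u_m/s$ uniformly on $[s_-,u_m]$. With probability tending to one, $\min_tS_t\ge1/(n\log n)$, and so $1\le x_m(s)\le3k_0\log n$ on $(0,u_m]$. The interval $(0,s_-]$ has $z_m$-measure at most $(\log n)^2$. Its contribution to the normalised integrals of $\log x_m$ and $\log(u_m/s)$ is therefore $O_p((\log n)^3/k_0)=o_p(k_0^{-1/2})$. The same bounds give $k_0^{-1}\int_0^{u_m}x_m^{1/4}\,dz_m=O_p(1)$.

Now apply \eqref{eq:unif} with arbitrarily small $\varepsilon\le1/4$. It gives
\[
\mu(p_m)\hat\gamma_m=\frac\gamma{k_0}\int_0^{u_m}\log x_m\,dz_m+\beta_m,\qquad \beta_m=O_p(|A(n/k_0)|).
\]
Under (ii) it gives $\beta_m=A(n/k_0)\{(1-\rho)^{-1}+o_p(1)\}$, because $\int_0^1\rho^{-1}(y^{-\rho}-1)\,dy=(1-\rho)^{-1}$. The second bound of Lemma \ref{lem:linear} yields
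\[
\frac1{k_0}\int_0^{u_m}\log x_m\,dz_m-\mu(p_m)
=\frac1{k_0}\int_{s_-}^{u_m}\bar C_m(s)\frac{ds}s-\frac{\bar C_m(u_m)}{u_mz_m'(u_m)}+o_p(k_0^{-1/2}).
\]
Use Lemma \ref{lem:jitter} with $J=1$ at each $s\in[s_-,2s_*]$, and once more with $s_1=2s_*$ and $u_{m1}=u_m$. Replacing $\bar C_m$ by $\bar C_1$ then costs $O_p(\omega+(\log n)^3/k_0)$. After this replacement both terms are $O_p(k_0^{-1/2})$ by \eqref{eq:mod}. This proves (i).

Under (ii), \eqref{eq:mod} lets us further replace $u_m$, $z_m'(u_m)$ and $s_-$ by $s_*$, $n$ and $0$, at a cost $o_p(k_0^{-1/2})$. By Lemma \ref{lem:jitter}, replacing $\bar C_1$ by $\bar C_0$ costs $O_p(\sqrt{r/n})=o_p(k_0^{-1/2})$. What remains is
\[
\frac1{k_0}\sum_{t=1}^n(\zeta_t-E\zeta_t),\qquad \zeta_t:=\{\log(s_*/S_t)-1\}\one\{S_t\le s_*\},
\]
which does not depend on $m$. Since $\operatorname{Var}\zeta_t\sim s_*$, $E|\zeta_t|^3=O(s_*)$ and $\mu(p_m)\to1$, Lyapunov's theorem proves (ii).
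\end{proof}

\section{Lower bounds for all BM estimators}\label{sec:lower}

The next theorem says that the plot of any estimator reproduces, at some block size, its typical behaviour under a different value of $\gamma$.

\begin{thm}\label{thm:lower}
Assume Condition R and fix $\gamma,\sigma>0$. Consider either
\begin{itemize}
\item the class $\cT$, with $\kappa:=k/\sqrt{\log b}$; or
\item the class $\cT_j$, where $j\log b/k\to\infty$, with $\kappa:=kL^3/\log b$.
\end{itemize}
There is $c_0\in(0,1)$, depending only on $\eta$, with the following property. Let $0<c\le c_0$ and $\gamma_n:=\gamma/(1+c/\sqrt\kappa)$. Then there are $\sigma_n\to\sigma$ such that, uniformly over $T$ in the class and Borel sets $B$,
\begin{equation}\label{eq:lower}
P_{\gamma,\sigma}\bigl(T_m\in B\text{ for some }m\in[b/2,b]\bigr)\ \ge\ \min_{b/2\le m\le b}P_{\gamma_n,\sigma_n}(T_m\in B)-c-o(1).
\end{equation}
\end{thm}

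Since $\kappa=o(k)$, the BM of any single size distinguish these two laws with vanishing error. The usual two-point argument is therefore unavailable. We shall construct laws $Q_m$ for the raw sample under which $T_m$ behaves as under $P_{\gamma_n,\sigma_n}$, but whose average over $m$ is close to $P_{\gamma,\sigma}$. Each $Q_m$ perturbs the sample by a wave of period $m$, and waves of different periods are nearly orthogonal.

Let $P$ make the $S_t$ i.i.d.\ standard exponential. Regard $s$ as time, with $\mathcal F_s$ generated by the indicators $\one\{S_t\le u\}$, $u\le s$, $t\le n$. Call index $t$ \emph{alive} at $s$ if $S_t\ge s$, and call a block alive if all its indices are. Let $f=(f_t(s))$ be bounded, predictable, greater than $-1$, and zero beyond a fixed level. By the change of measure theorem for counting processes (Jacod, 1975; Br\'emaud, 1981, Chapter VI),
\[
\cL_f:=\prod_{t=1}^n\bigl(1+f_t(S_t)\bigr)\exp\Bigl\{-\int_0^{S_t}f_t(s)\,ds\Bigr\}
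\]
is a probability density with respect to $P$. Under this density, an alive index $t$ dies with intensity $1+f_t(s)$. Direct multiplication gives
\begin{equation}\label{eq:product}
\cL_f\cL_g=\cL_{f+g+fg}\,e^{\langle f,g\rangle},\qquad \langle f,g\rangle:=\sum_{t=1}^n\int_0^{S_t}f_t(s)g_t(s)\,ds .
\end{equation}
The following lemma is a form of the truncated second moment method; see Ingster and Suslina (2003).

\begin{lem}\label{lem:mixture}
Let $f^1,\dots,f^N$ be such processes, with $N\to\infty$. Suppose that, on an event $G$ with $P(G^c)\le1/N$,
\[
\langle f^a,f^a\rangle<\tfrac12\log N,\qquad |\langle f^a,f^{a'}\rangle|\le\varepsilon_n\quad(a\ne a'),
\]
for constants $\varepsilon_n\to0$. Then $E\,|N^{-1}\sum_a\cL_{f^a}-1|\to0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $X_t=\sigma S_t^{-\gamma}$, so that $P$ corresponds to $P_{\gamma,\sigma}$. Expectations refer to $P$, and $m$ ranges over $[b/2,b]$. We write $\Lambda$ for any quantity bounded by a fixed power of $\log n$.

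\medskip
\emph{Step 1: the alternative.} Set
\[
\delta:=c/\sqrt\kappa,\qquad s_0:=\kappa/n,\qquad h(s):=(s/s_0)^\delta-1 .
\]
Note that $1/\log b\le bs_0\le1$. Let $P_1$ make the $S_t$ i.i.d.\ with hazard rate $1+h$. Then $X_t$ is Fr\'echet with index $\gamma_n$ and scale $\sigma_n=\sigma\{s_0^{-\delta}/(1+\delta)\}^{\gamma_n}\to\sigma$.

Let $P_2$ make the $S_t$ i.i.d.\ with hazard rate $1$ on $[0,s_0]$ and $1+h$ afterwards. The Kullback--Leibler divergence of $P_1$ from $P_2$ is at most
\[
n\int_0^{s_0}\{(1+h)\log(1+h)-h\}\,ds\le n\int_0^{s_0}h^2\,ds\le n\delta^2\int_0^{s_0}\log^2(s/s_0)\,ds=2c^2 .
\]
By Pinsker's inequality, $P_1$ and $P_2$ differ by at most $c$ on every event.

We shall perturb $P$ on $I_1:=(s_0,s']$ and $I_2:=(s',s'']$, where
\[
\begin{array}{llll}
\text{(a)}&\text{for }\cT: & s'=s_0, & s''=6(\log n)/b;\\
\text{(b)}&\text{for }\cT_j,\ j>k/4: & s'=1/b, & s''=6(\log n)/b;\\
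\text{(c)}&\text{for }\cT_j,\ j\le k/4:\quad & s'=4j/n,\quad & s''=s'.
\end{array}
\]
In every case $s'\le1/b$. In (b) and (c), $e^L/L^3\le s'/s_0\le4e^L/L^3$, so $0\le\log(s'/s_0)\le L$. On $I_1\cup I_2$,
\begin{equation}\label{eq:h}
0\le h(s)\le2\delta\log(s/s_0)\le\Lambda k^{-1/2}.
\end{equation}

\medskip
\emph{Step 2: the perturbations.} Let $d^*:=\lceil3(\log n)/s_0\rceil$, so that $b<d^*\le b\Lambda=o(n)$. Read indices modulo $n$. Let $D_t(s)$ be the largest $d\in\{0,\dots,d^*\}$ such that $t,t-1,\dots,t-d+1$ are all alive at $s$. Let $\Omega_0\in\mathcal F_{s_0}$ be the event that no $d^*$ consecutive indices all have $S_t>s_0$. Then $P(\Omega_0^c)\le ne^{-d^*s_0}\le n^{-2}$. On $\Omega_0$ we have $D_t(s)=D_{t-1}(s)+1$ whenever $t$ is alive at $s>s_0$. Define
\[
Y_t(s):=\begin{cases}-(b-D_t(s))_+\,\one\{S_t\ge s\},&s\in I_1,\\ D_t(s),&s\in I_2.\end{cases}
\]
Since $P(D_t(s)\ge d)=e^{-sd}$ for $d\le d^*$,
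\begin{equation}\label{eq:Y}
EY_t(s)^2\le b^3s\ \text{ on }I_1,\qquad EY_t(s)^2\le\sum_{d\ge1}2de^{-sd}\le\frac2{s^2}\ \text{ on }I_2 .
\end{equation}

The wave of period $m$ is
\[
w_m(t):=\psi_m(t-1)-\psi_m(t)=-2\sin\frac\pi m\,\sin\frac{2\pi(t-1/2)}m,\qquad \psi_m(t):=1-\cos\frac{2\pi t}m .
\]
It satisfies $|w_m|\le4\pi/b$. Summation by parts gives, for any $y_1,\dots,y_m$,
\begin{equation}\label{eq:parts}
\sum_{t=1}^my_tw_m(t)=\sum_{t=1}^{m-1}(y_{t+1}-y_t)\psi_m(t).
\end{equation}
Moreover $\sum_{t=1}^{m-1}\psi_m(t)=m$ and, by symmetry, $\sum_{t=1}^{m-1}t\psi_m(t)=m^2/2$.

Let $H_i(s)$ be the average of $Y_t(s)w_m(t)$ over block $i$ if that block is alive, and zero otherwise. For $s\in I_2$, \eqref{eq:parts} shows that on $\Omega_0$ every alive block has $H_i(s)=1$. For $s\in I_1$, it shows that an alive block has
\[
H_i(s)=\frac1m\sum_{t=1}^{m-1}\psi_m(t)\one\{D_{(i-1)m}(s)<b-t\}\in[0,1].
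\]
This expression depends only on the $b$ indices preceding the block. Since $bs\le1$, its mean is
\begin{equation}\label{eq:q}
q_m(s):=\frac1m\sum_{t=1}^{m-1}\psi_m(t)\bigl(1-e^{-s(b-t)}\bigr)\ge\frac s2\Bigl(b-\frac m2\Bigr)\ge\frac{bs}4 .
\end{equation}
Put $q_m:=1$ on $I_2$, and let $R_m(s)$ be the number of alive blocks. Define $f^m_t:=g^m_t+\chi^m$, where
\[
g_t^m(s):=\frac{h(s)}{q_m(s)}Y_t(s)w_m(t)\ \text{ on }I_1\cup I_2,\qquad
\chi^m(s):=h(s)\Bigl(1-\frac{\sum_iH_i(s)}{q_m(s)R_m(s)}\Bigr)\ \text{ on }I_1 .
\]
Both are zero elsewhere, and $\chi^m(s):=0$ if $R_m(s)=0$. These processes are predictable. By \eqref{eq:h} and \eqref{eq:q},
\begin{equation}\label{eq:small}
|g^m_t|+|\chi^m|\le\Lambda k^{-1/2}\to0 .
\end{equation}
Let $Q_m$ be the law with density $\cL_{f^m}$.

\medskip
\emph{Step 3: the law of $T_m$ under $Q_m$.} The laws $Q_m$ and $P_2$ agree on $\mathcal F_{s_0}$. Consider $s\in(s_0,s'']$, on the event $\Omega_0$.

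In case (a), $I_1$ is empty. Under $Q_m$, each alive block $i$ dies with intensity
\[
\sum_{t\in\text{block }i}\bigl(1+g_t^m(s)\bigr)=m+mh(s)H_i(s)=m(1+h(s)).
\]
In cases (b) and (c), the total intensity with which alive blocks die is
\[
mR_m+\frac{mh}{q_m}\sum_iH_i+mR_m\chi^m=mR_m(1+h).
\]
The intensities under $P_2$ are the same. Each depends only on $s$ and the state of the counting process in question, so it determines the conditional law of that process given $\mathcal F_{s_0}$ (Jacod, 1975). Hence, on $\Omega_0$, the following have the same law under $Q_m$ and $P_2$: in (a), the vector of block death times truncated at $s''$; in (b) and (c), its order statistics.

The death time of a block determines its maximum. In (a) and (b), the truncated data thus determine $T_m$ if all blocks have died by $s''$. Under $P_2$ this fails with probability at most $ne^{-ms''}\le n^{-2}$. In (c), they determine $T_m$ if at least $j$ blocks have died. Under $P_2$ that number is binomial with mean at least $k_mms''/2\ge2j(1-1/k)$, so the failure probability is $O(1/j)$. Together with Step 1, this gives
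\begin{equation}\label{eq:view}
Q_m(T_m\in B)\ge P_1(T_m\in B)-c-o(1),
\end{equation}
uniformly in $m$, $T$ and $B$.

\medskip
\emph{Step 4: near orthogonality.} Let $N:=\lfloor b^{\eta/8}\rfloor\le k^{1/8}$. Choose a set $\mathcal M$ of $N$ integers in $[b/2,b]$ that are at least $b/(4N)$ apart. For distinct $m,m'\in\mathcal M$ we have $|1/m-1/m'|\ge1/(4Nb)$. Writing a product of sines as a difference of cosines and summing the geometric series, we obtain the second of the bounds
\begin{equation}\label{eq:orth}
\sum_{t=1}^nw_m(t)^2\le\frac{Kk}b,\qquad \Bigl|\sum_{t=1}^nw_m(t)w_{m'}(t)\Bigr|\le\frac{KN}b .
\end{equation}
The first follows from $|w_m|\le4\pi/b$.

The law of $Y_t(s)$ does not depend on $t$, and $Y_t(s)=0$ once $t$ has died. Therefore
\[
E\langle g^m,g^{m'}\rangle=\sum_{t=1}^nw_m(t)w_{m'}(t)\cdot\int_{I_1\cup I_2}\frac{h^2\,EY_1^2}{q_mq_{m'}}\,ds .
\]
By \eqref{eq:h}, \eqref{eq:Y} and \eqref{eq:q}, the integral is at most
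\[
K\delta^2\Bigl\{b\int_{I_1}\log^2(s/s_0)\frac{ds}s+\int_{I_2}\log^2(s/s_0)\frac{ds}{s^2}\Bigr\}.
\]
The expression in braces is at most $2/s_0=2b\sqrt{\log b}$ in case (a), and at most $KbL^3$ in cases (b) and (c). By the definition of $\kappa$, the integral is at most $Kc^2b(\log b)/k$ in every case. With \eqref{eq:orth},
\begin{equation}\label{eq:means}
E\langle g^m,g^m\rangle\le Kc^2\log b,\qquad |E\langle g^m,g^{m'}\rangle|\le\frac{KN\log b}k\quad(m\ne m').
\end{equation}
Choose $c_0$ so that $Kc_0^2\le\eta/40$. The first bound is then below $\frac14\log N$.

Each $\langle g^m,g^{m'}\rangle$ is a sum over $t$ of terms bounded by $s''\Lambda/k\le\Lambda/n$, by \eqref{eq:small}. Terms at cyclic distance at least $d^*$ are independent. Hence
\[
\operatorname{Var}\langle g^m,g^{m'}\rangle\le 2nd^*\Lambda/n^2\le\Lambda/k .
\]

It remains to bound $\chi^m$. For $s\in I_1$ and $R_m(s)>0$,
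\[
\chi^m=-\frac h{q_mR_m}\sum_{i=1}^{k_m}\bigl(H_i-q_m\one\{\text{block }i\text{ is alive}\}\bigr).
\]
The summands are centred and bounded by one, and each is independent of all but a bounded number of the others. The sum therefore has variance at most $Kk$. Also, $R_m(s)$ is binomial with mean at least $\lfloor k\rfloor/e$, so $P(R_m(s)<k/4)\le K/k$. Using \eqref{eq:small} on that event, we get $E\chi^m(s)^2\le\Lambda/k^2$. Thus
\[
E\langle\chi^m,\chi^m\rangle\le ns'\Lambda/k^2\le\Lambda/k .
\]

Let $G$ be the event that, for all $m,m'\in\mathcal M$, $\langle g^m,g^{m'}\rangle$ is within $k^{-1/4}$ of its mean and $\langle\chi^m,\chi^m\rangle\le k^{-1/4}$. The inequalities of Chebyshev and Markov give $P(G^c)\le\Lambda N^2k^{-1/2}\le1/N$. On $G$, by the Cauchy--Schwarz inequality,
\[
\bigl|\langle f^m,f^{m'}\rangle-E\langle g^m,g^{m'}\rangle\bigr|\le\Lambda k^{-1/8}.
\]
By \eqref{eq:means}, Lemma \ref{lem:mixture} applies to $(f^m)_{m\in\mathcal M}$.

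\medskip
\emph{Step 5: conclusion.} Let $U$ be the event that $T_m\in B$ for some $m\in\mathcal M$. By Lemma \ref{lem:mixture},
\[
P(U)\ge\frac1N\sum_{m\in\mathcal M}Q_m(U)-o(1)\ge\frac1N\sum_{m\in\mathcal M}Q_m(T_m\in B)-o(1).
\]
Now \eqref{eq:view} gives \eqref{eq:lower}.
\end{proof}

\section{Optimal rates and limits for the top fraction $k_0/k$}\label{sec:optimal}

Fix a compact set $\Theta\subset(0,\infty)^2$ with non-empty interior. Call a rate $\varepsilon_n$ \emph{attainable} in a class if some $T$ in that class has $\|T-\gamma\|=O_p(\varepsilon_n)$ under $P_{\gamma,\sigma}$, uniformly over $(\gamma,\sigma)\in\Theta$.

\begin{thm}\label{thm:minimax}
Assume Condition R.
\begin{itemize}
\item[(i)] A rate $\varepsilon_n$ is attainable in $\cT$ if and only if $(\log b)^{1/4}k^{-1/2}=O(\varepsilon_n)$.
\item[(ii)] Let $j\log b/k\to\infty$, with $L$ as in \eqref{eq:L}. A rate $\varepsilon_n$ is attainable in $\cT_j$ if and only if $(\log b)^{1/2}L^{-3/2}k^{-1/2}=O(\varepsilon_n)$.
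\end{itemize}
\end{thm}

\begin{proof}
For sufficiency in (i), apply Theorem \ref{thm:H2}(i) with $\ell=\lceil b\sqrt{\log b}\,\rceil$ and $k_0=\lfloor n/(4r)\rfloor$. Then $k_0^{-1}\asymp\omega^2\asymp\sqrt{\log b}/k$. In (ii), apply Theorem \ref{thm:cursory}. Both bounds are uniform over $\Theta$, because the laws of $\hat\gamma/\gamma$ and $\tilde\gamma/\gamma$ under $P_{\gamma,\sigma}$ are free of $(\gamma,\sigma)$.

For necessity, take $(\gamma,\sigma)$ interior to $\Theta$ and $B=(-\infty,(\gamma+\gamma_n)/2]$ in \eqref{eq:lower}. Under at least one of the two laws, the error \eqref{eq:loss} is at least $(\gamma-\gamma_n)/2\sim c\gamma/(2\sqrt\kappa)$ with probability at least $(1-c)/2-o(1)$.
\end{proof}

Taking $j=n$ gives \eqref{eq:rates}. We can now say how far the root-$k_0$ accuracy of H2 extends, simultaneously over block sizes.

\begin{cor}
Assume Condition R, $k_0/(\log n)^6\to\infty$ and $k_0+1\le k$. The rate $k_0^{-1/2}$ is attainable
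\begin{itemize}
\item[(i)] from the $k_0+1$ largest BM values if and only if $k_0/k=O(1/\log b)$, in which case the normalised H2 estimator attains it;
\item[(ii)] by a symmetric estimator if and only if $k_0/k=O((\log\log b)^3/\log b)$;
\item[(iii)] by some BM estimator if and only if $k_0/k=O(1/\sqrt{\log b})$.
\end{itemize}
\end{cor}

\begin{proof}
Parts (ii) and (iii) restate Theorem \ref{thm:minimax}. Sufficiency in (i) is Theorem \ref{thm:H2}(i) with $\ell=1$. If $k_0\log b/k\to\infty$ along a subsequence, apply Theorem \ref{thm:minimax}(ii) along it with $j=k_0+1$. The squared minimax rate, multiplied by $j$, equals $e^L/L^3\to\infty$.
\end{proof}

\begin{rem}
The obstruction is present at every fixed Fr\'echet law. Suppose that $\sqrt k(T_m-\gamma)=O_p(1)$ uniformly over $\Theta$, for each deterministic sequence $m\in[b/2,b]$. Take $B=(-\infty,\gamma-x/\sqrt k]$ in \eqref{eq:lower}, with $x>0$ fixed. The minimum on the right tends to one, and $c$ is arbitrarily small. Hence
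\[
\sqrt k\max_{b/2\le m\le b}|T_m-\gamma|\xrightarrow{P}\infty
\]
at every interior point of $\Theta$. No such estimator based on disjoint BM obeys a root-$k$ functional limit theorem in the block size, of the kind available for sliding blocks.
\end{rem}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Group the windows by their index modulo $\nu_m$. The windows in a group are disjoint, so there are at most $n/\ell_m$ of them, and the minima of $S_t$ over them are i.i.d.\ exponential with rate $\ell_m$. The number of these minima in $(u,v]$ is binomial with mean at most $n(v-u)$. The process $C_m$ is the average of the $\nu_m$ group counting processes. Symmetrisation and Doob's $L^2$ inequality, applied in each group, give \eqref{eq:mod}.

Apply Bernstein's inequality with a union bound over $m$, the groups, and $u,v\in n^{-1}\mathbb Z\cap[0,1]$. Use monotonicity between grid points. With probability tending to one,
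\begin{equation}\label{eq:osc}
|\bar C_m(v)-\bar C_m(u)|\le K\bigl(\sqrt{n(v-u)\log n}+\log n\bigr)\qquad(m\le b,\ 0\le u\le v\le1).
\end{equation}
Work on this event. Put $x:=\{\log n/(ns)\}^{1/2}\le(\log n)^{-1/2}$ and $\hat s:=\hat s_m(s)$. On $[0,2s]$ we have $|\bar C_m|\le Knsx$ and $z_m'\ge n/10$. Hence $C_m(s-K'sx)<z_m(s)<C_m(s+K'sx)$ for a large constant $K'$. This is the first bound.

Each index lies in at most $\nu_m$ windows, so the jumps of $C_m$ are almost surely at most one. Thus $|C_m(\hat s)-z_m(s)|\le1$, and by \eqref{eq:osc},
\[
z_m(s)-z_m(\hat s)=\bar C_m(\hat s)+O(1)=\bar C_m(s)+O(nsx^{3/2}).
\]
Since $|z_m''|\le nr\le n/s$, the left side equals $sz_m'(s)\log(s/\hat s)+O(nsx^2)$. Dividing by $sz_m'(s)$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jitter}]
Fix a level $u$ and call $t$ an exceedance if $S_t\le u$. Let $\nu_m\phi_m(t)$ be the number of windows whose first exceedance is $t$. Then $0\le\phi_m\le1$, and $C_m(u)$ is the sum of $\phi_m(t)$ over the exceedances.

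Let $t^-$ be the exceedance preceding $t$, or $-\infty$ if there is none. For $r<t\le n-r$,
\[
\phi_m(t)=\min\Bigl(1,\frac{m\lceil t/m\rceil-m\lceil t^-/m\rceil}{\ell_m}\Bigr),\qquad \phi_1(t)=\min\Bigl(1,\frac{t-t^-}\ell\Bigr).
\]
Both equal one if $t-t^-\ge r$. Otherwise the numerators differ by less than $b$, and $\ell\le\ell_m<\ell+b$. So the difference is at most $\min(1,2b/\ell)\le3b/r$, and
\begin{equation}\label{eq:phi}
|\phi_m(t)-\phi_1(t)|\le\frac{3b}r\,\one\{t-t^-<r\}.
\end{equation}
The $2r$ indices outside $(r,n-r]$ contribute at most $4Jr/n\le4/(ns_1)$ to the expectation in the lemma, centring included.

Cut $\{1,\dots,n\}$ into consecutive stretches of length $r$, the last possibly shorter. Let $\xi_{mv}$ be the contribution of the remaining indices of stretch $v$ to
\[
\sum_ia_{mi}\{C_m(u_{mi})-C_1(u_{mi})\}/(ns_i).
\]
It depends only on stretches $v-1$ and $v$. Let $Z_i$ count the indices in these two stretches with $S_t\le s_i$. By \eqref{eq:phi},
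\begin{equation}\label{eq:xi}
|\xi_{mv}|\le\frac{3b}r\sum_{i=1}^J\frac{Z_i\one\{Z_i\ge2\}}{ns_i}\le\frac{6Z_J}{ns_1}.
\end{equation}
For $i\le i'$ we have $E[Z_i(Z_i-1)Z_{i'}]\le(2rs_i)^2(2+2rs_{i'})\le16(rs_i)^2$. Hence
\[
E\xi_{mv}^2\le\frac{Kb^2}{n^2}\sum_{i\le i'}\frac{s_i}{s_{i'}}\le\frac{KJb^2}{n^2},\qquad \sum_vE\xi_{mv}^2\le\frac{KJb^2}{nr}.
\]

Since $P(Z_J\ge d)\le2^d/d!$, the event $Z_J>\log n$ has probability smaller than every power of $1/n$. The bound \eqref{eq:xi} is free of $m$, so replacing each $\xi_{mv}$ by $\xi_{mv}\one\{Z_J\le\log n\}$ changes the expected maximum by $o(1/(ns_1))$. The truncated variables are bounded by $6(\log n)/(ns_1)$. They are independent over even $v$, and over odd $v$.

By Bernstein's inequality, if each of $b$ sums consists of independent centred terms bounded by $y$, with total variance at most $\tau^2$, then their expected maximum modulus is at most $K(\tau\sqrt{\log b}+y\log b)$. This proves the first claim.

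For the second claim, $|\phi_1(t)-1|\le\one\{t-t^-<r\}$ on $(r,n-r]$. The same moment bound shows that these indices contribute a variance of at most $K(n/r)(rs)^2$ to $C_1(s)-C_0(s)$. The other indices contribute at most $4rs\le4s\sqrt{nr}$ to the expected modulus.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mixture}]
Let $\tilde f^a$ equal $f^a$ up to the first level $s$ at which $\sum_t\int_0^{S_t\wedge s}(f^a_t)^2$ reaches $\frac12\log N$, and zero afterwards. Then $\cL_{\tilde f^a}=\cL_{f^a}$ on $G$, and $E\cL_{\tilde f^a}^2\le N^{1/2}$ by \eqref{eq:product}. Both densities integrate to one, so
\[
E[\cL_{f^a}\one_{G^c}]=E[\cL_{\tilde f^a}\one_{G^c}]\le N^{1/4}P(G^c)^{1/2}\le N^{-1/4}.
\]
Put $\bar{\cL}:=N^{-1}\sum_a\cL_{f^a}$. It follows that $E[\bar{\cL}\one_{G^c}]\to0$ and $E[\bar{\cL}\one_G]\to1$. By \eqref{eq:product} again,
\[
E[\bar{\cL}^2\one_G]\le N^{-1/2}+e^{\varepsilon_n}\to1.
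\]
Thus $\bar{\cL}\one_G\to1$ in $L^2(P)$, and $\bar{\cL}\to1$ in $L^1(P)$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.}, 37:577--580.

Belzile, L. R. and Davison, A. C. (2026). How long should a block be? arXiv:2605.12760.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.}, 41:802--837.

Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.

B\"ucher, A. and Segers, J. (2018). Inference for heavy tailed stationary time series based on sliding blocks. \emph{Electron. J. Stat.}, 12:1098--1125.

B\"ucher, A. and Zhou, C. (2021). A horse race between the block maxima method and the peak-over-threshold approach. \emph{Statist. Sci.}, 36:360--378.

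de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Dombry, C. and Ferreira, A. (2019). Maximum likelihood estimators based on the block maxima method. \emph{Bernoulli}, 25:1690--1723.

Drees, H. (1995). Refined Pickands estimators of the extreme value index. \emph{Ann. Statist.}, 23:2059--2080.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. \emph{Ann. Statist.}, 26:434--448.

Ferreira, A. and de Haan, L. (2015). On the block maxima method in extreme value theory: PWM estimators. \emph{Ann. Statist.}, 43:276--298.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12:1079--1084.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.}, 3:1163--1174.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

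Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete}, 31:235--253.

Kratz, M. and Resnick, S. I. (1996). The qq-estimator and heavy tails. \emph{Stochastic Models}, 12:699--724.

Neves, C. and Xu, C. (2025). A hybrid-Hill estimator enabled by heavy-tailed block maxima. arXiv:2512.19338.

Robert, C. Y., Segers, J. and Ferro, C. A. T. (2009). A sliding blocks estimator for the extremal index. \emph{Electron. J. Stat.}, 3:993--1020.

Zou, N., Volgushev, S. and B\"ucher, A. (2021). Multiple block sizes and overlapping blocks for multivariate time series extremes. \emph{Ann. Statist.}, 49:295--320.

\endgroup
\end{document}
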